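\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand*{\Ev}{\mathbb{E}}
\newcommand*{\Pv}{\mathbb{P}}
\newcommand*{\tm}{t_{\mathrm{mix}}}
\newcommand*{\Rold}{R_{\mathrm{old}}}
\newcommand*{\Leb}{\mathrm{Leb}}
\newcommand*{\od}{\mathrm{odds}}
\newcommand*{\hh}{\langle h\rangle}

\begin{document}

\title[Mixing time of the generalized Barab\'asi model]{The worst-case mixing time of the generalized Barab\'asi priority model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized Barab\'asi model, one of $L$ tasks is executed in each step. It is chosen by a selection protocol with probability $p$, and uniformly with probability $\delta=1-p$. The renewal argument of Komj\'athy, Simon and V\'ag\'o shows that the list mixes in $O(\delta^{-(L-1)})$ steps, whatever the protocol. We determine how far this can be improved. Fix $L\ge3$ and let $\delta\to0$. Among protocols which see all priorities, but the age ranks of only the $j$ youngest tasks ($0\le j\le L-1$), the largest mixing time has exact order $\delta^{-(L-1)}/\ln^{L-1-j}(1/\delta)$. The extremal protocols are explicit and are not monotone. Monotone protocols with $j\le 1$ mix in $O(\delta^{-1}L\ln L)$ steps. For $L\ge 4$, monotonicity in a task's own priority alone is not enough for this: we give such a protocol, depending on $p$, with a long-lived bursty phase and a long-lived Poisson-like phase.
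\end{abstract}

\maketitle

\section{Introduction}

People answer most of their messages quickly and leave a few unanswered for a very long time. Poisson models do not reproduce this, and Barab\'asi \cite{Bar} explained it by a to-do list of length $L$ from which the task of highest priority is usually taken first. V\'azquez \cite{Vaz} computed the stationary state for $L=2$, and Anteneodo \cite{Ant} found the stationary distribution of each ranked priority for all $L$. Komj\'athy, Simon and V\'ag\'o \cite{KSV} proved ergodicity for all $L$ by a renewal argument. For $L=2$ they also introduced general selection protocols, and showed that these are ergodic if the old task always has a chance of being executed which is bounded away from zero.

A stationary state describes a list only after the list has forgotten its initial condition. For Barab\'asi's rule with $L=2$ this relaxation was studied by Gabrielli and Caldarelli \cite{GC}. For general protocols on longer lists, the only estimate we know of is the one implicit in the renewal argument of \cite{KSV}. That argument waits for a very unlikely run of random choices, so one might expect it to be far from the truth. In this paper we show that, for fixed $L\ge 3$, it can be improved by an explicit power of a logarithm and by no more.

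\textbf{The model} is the following. The list at time $t=0,1,\dots$ is a vector $X_t\in(0,1)^L$ of priorities, ordered from the oldest task to the youngest. The last task is \emph{new} and the other $L-1$ are \emph{old}. A \emph{protocol} is a Borel map assigning a probability vector $(v_1(x),\dots,v_L(x))$ to each list $x$. Let $0\le p<1$ and
\[
\delta:=1-p,\qquad \varepsilon:=\delta/L .
\]
An independent coin decides the type of step $t$.
\begin{itemize}
\item With probability $p$ it is a \emph{priority step}, and task $i$ is executed with probability $v_i(X_t)$.
\item With probability $\delta$ it is a \emph{random step}, and a uniformly chosen task is executed.
\end{itemize}
We obtain $X_{t+1}$ by deleting the executed task and appending a task of priority $U_{t+1}$, which \emph{arrives} at time $t+1$. The $U_t$ are independent and uniform on $(0,1)$. Other continuous priority distributions reduce to this one by the quantile transformation. In the \emph{Barab\'asi case} a priority step executes the task of highest priority. Ties are always broken uniformly.

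Let $P$ be the transition kernel, and put
\[
d(t):=\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV},\qquad
\tm:=\min\{t: d(t)\le 1/2\}.
\]
The function $d$ is submultiplicative, and it is within a factor $2$ of the largest distance from stationarity.

As in \cite{KSV}, an $\Rold$ step is a random step which executes the oldest task. It has probability $\varepsilon$. The proof of \cite[Theorem 3.1]{KSV} observes that $L-1$ successive $\Rold$ steps renew the list. That theorem concerns the Barab\'asi case, but the observation applies to every protocol: if steps $1,\dots,L-1$ are $\Rold$ steps, then $X_L=(U_1,\dots,U_L)$. Hence $d(L)\le1-\varepsilon^{L-1}$, and
\begin{equation}\label{renewal}
\tm\le L\left\lceil (L/\delta)^{L-1}\right\rceil .
\end{equation}
In the Barab\'asi case an initial task of priority close to $0$ stays for about $L/\delta$ steps, so $\tm$ is at least of order $1/\delta$. Thus \eqref{renewal} has the right order when $L=2$, and the question is what happens for $L\ge3$. Our results fall into two groups.

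\subsection{General protocols}
The protocols of \cite{KSV} know which task is new, while Barab\'asi's rule knows nothing about ages. The answer depends on this information.

\begin{defi}
Let $0\le j\le L-1$ and $m:=L-j$. A protocol has \emph{depth} $j$ if permuting the first $m$ coordinates of $x$ permutes the coordinates of $v(x)$ in the same way.
\end{defi}

Such a protocol sees all priorities and the age ranks of the $j$ youngest tasks, but not the order in which the other $m$ tasks arrived. Barab\'asi's rule has depth $0$, a rule which only tells the new task from the old ones has depth $1$, and every protocol has depth $L-1$.

\begin{example}\label{exodds}
Write $\od(a):=a/(1-a)$. In a priority step, execute the task of highest priority on the whole list if
\[
\od(x_1)\cdots\od(x_m)<1,
\]
and the task of lowest priority otherwise. This protocol has depth $j$ and does not depend on $p$.
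\end{example}

\begin{thm}\label{main}
For every $L\ge3$ there are $c,C,\delta_0>0$ such that the following holds for all $0\le j\le L-1$ and $0<\delta<\delta_0$.
\begin{enumerate}
\item[(a)] Every protocol of depth $j$ satisfies
\[
\tm\le \frac{C}{\delta^{L-1}\ln^{L-1-j}(1/\delta)}.
\]
\item[(b)] The protocol of Example \ref{exodds} satisfies
\[
\tm\ge \frac{c}{\delta^{L-1}\ln^{L-1-j}(1/\delta)}.
\]
\end{enumerate}
\end{thm}

So the exponent $L-1$ in \eqref{renewal} is optimal even for protocols which ignore ages altogether. For them the worst case is $(\delta\ln(1/\delta))^{-(L-1)}$, and each visible age rank multiplies it by one logarithm. Every task leaves after at most $L/\delta$ steps on average, so the memory of the initial state is handed on through many generations of tasks.

\subsection{Protocols which favor high priorities}
Example \ref{exodds} sometimes prefers low priorities, which \cite[Assumption 4.1]{KSV} forbids. Call a protocol \emph{monotone} if $v_i(x)$ is nondecreasing in $x_i$ and nonincreasing in $x_k$ for all $k\ne i$. For $L=2$ this is the monotonicity assumed in \cite{KSV}. It is not used in the ergodicity proof there, but for longer lists it has a strong effect on the rate.

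\begin{thm}\label{mono}
For all $L\ge2$ and $0\le p<1$, every monotone protocol of depth $1$ satisfies $\tm\le 2L\ln(6L)/\delta+3$.
\end{thm}

This covers Barab\'asi's rule and proportional selection, $v_i(x)=x_i/\sum_k x_k$. The next example shows that the first half of monotonicity is not enough.

\begin{example}\label{exburst}
Let $\Pi(x)$ be the product of the $L-1$ lowest priorities, and let $\theta:=\delta^{(L-1)/2}$. In a priority step, execute the task of highest priority if $\Pi(x)\le\theta$, and a uniformly chosen task otherwise.
\end{example}

Here a person follows the priorities while the backlog is unimportant, and chooses blindly once it becomes too pressing.

\begin{thm}\label{burst}
The protocol of Example \ref{exburst} has depth $0$, each $v_i$ is nondecreasing in $x_i$, and $v_i(x)\ge v_k(x)$ whenever $x_i\ge x_k$. Let $L\ge4$ and
\[
\kappa:=\delta^{(L-1)/2}\ln^{L-2}(1/\delta).
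\]
There are $c,C,\delta_0>0$, depending only on $L$, such that for $0<\delta<\delta_0$ and $T\ge1$ the following holds.
\begin{enumerate}
\item[(a)] If initially the old priorities equal $\delta$ and the new one is uniform, then the process can be coupled to agree up to time $T$ with the Barab\'asi case, with probability at least $1-CT\kappa$.
\item[(b)] If the initial priorities are independent and uniform, then the same holds with purely random selection in place of the Barab\'asi case.
\item[(c)] $\tm\ge c/\kappa$.
\end{enumerate}
\end{thm}

Purely random selection has geometric waiting times. Since $1/\kappa$ is much larger than the cutoff $L/\delta$ of Barab\'asi's power law, the same protocol can look bursty or Poisson-like over a very long observation, depending only on how the list started.

Several of our tools have earlier sources. The number of priorities above a threshold was analyzed as a random walk in \cite{Ant} and, for rank-driven processes, by Grinfeld, Knight and Wade \cite{GKW}. We combine this with a backward look at the current busy period, in the manner of Loynes \cite{Loy} and \cite[Section 2]{KSV}. The repeated beauty contest of \cite[Section 5]{GKW} resembles Example \ref{exodds} in that it removes either the largest or the smallest point. Theorem \ref{mono} is an application of path coupling \cite{BD}. Bistability of a different origin, caused by agents who adapt to each other, appears in \cite{Vaz2}.

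Section \ref{secbar} contains estimates for the Barab\'asi case, from which Section \ref{seclow} derives the lower bounds. The upper bounds are proved in Section \ref{secup}. Throughout, $c$ and $C$ are positive constants which depend only on $L$ and may change from line to line. Except in Section \ref{secsym}, $\delta$ is small enough in terms of $L$.

\section{Large priorities in the Barab\'asi case}\label{secbar}

In this section we consider the Barab\'asi case started from $X_0=(\delta,\dots,\delta,U_0)$, with $U_0$ uniform. Fix $j$, $m=L-j$ and a time $t\ge0$. Let
\[
Y_1\ge Y_2\ge\dots\ge Y_m
\]
be the priorities of the $m$ oldest tasks of $X_t$, in decreasing order. We need their joint tail, uniformly in $t$.

For $8\delta\le a\le1/2$, let $N_u(a)$ be the number of old tasks of $X_u$ with priority above $a$. Since $N_0(a)=0$, we can define
\[
\sigma(a):=\min\{s\ge0: N_{t-s}(a)=0\}.
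\]
We call the steps $t-\sigma(a),\dots,t-1$ the \emph{$a$-period}. A random step increases $N(a)$ by at most one. A priority step $u$ never increases it, and decreases it by one if $N_u(a)\ge1$ and $U_u\le a$. In particular, a nonempty $a$-period begins with a random step.

\begin{lemma}\label{period}
Let $8\delta\le a\le 1/2$.
\begin{enumerate}
\item[(a)] Every task of $X_t$ with priority above $a$ arrived at time $t-\sigma(a)$ or later. If $Y_i>a$, then the $a$-period contains at least $i+j-1$ random steps.
\item[(b)] Let $E$ be an event of positive probability which is determined by the coins and arrivals at a fixed set $D$ of at most $2L$ times. Then for all $s\ge0$,
\[
\Pv(\sigma(a)\ge s\mid E)\le Ce^{-as/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the $L-1$ old tasks of $X_{t-\sigma(a)}$ \emph{early}. Their priorities are at most $a$, which gives the first claim. At every priority step of the period some priority exceeds $a$, so such a step does not remove an early task. If the period has $n$ random steps, then $X_t$ therefore contains at most $n+1$ tasks which are not early. If $Y_i>a$, then $i$ of the $m$ oldest tasks are not early. Neither are the $j$ youngest, which arrived after them. Thus $i+j\le n+1$.

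(b) We may assume $1\le s\le t$. Put $\xi_u=1$ if step $u$ is random, $\xi_u=-1$ if it is a priority step and $U_u\le a$, and $\xi_u=0$ otherwise. These variables are i.i.d., and
\[
\Ev\, 2^{\xi_u}=1+\delta-pa/2\le1-a/4,
\]
because $\delta\le a/8$ and $p\ge3/4$. During the period we have $N_{u+1}(a)-N_u(a)\le\xi_u$, so the $\xi_u$ of a nonempty period have a positive sum.

Let $W_n$ be the sum of $\xi_u$ over $u\in\{t-n,\dots,t-1\}\setminus D$. If $\sigma(a)\ge s$, then $W_n\ge-2L$ for some $n\ge s$. The sequence $2^{W_n}$ is a positive supermartingale independent of $E$. By the maximal inequality, the probability in question is at most $2^{2L}(1-a/4)^{s-2L}\le Ce^{-as/4}$.
\end{proof}

\begin{lemma}\label{tail}
If $1\le k\le m$ and $1>a_1\ge\dots\ge a_k\ge8\delta$, then
\[
\Pv(Y_1>a_1,\dots,Y_k>a_k)\le C\Big(\frac{\delta}{a_1}\Big)^{j-1}\prod_{i=1}^k\frac{\delta}{\od(a_i)}.
\]
\end{lemma}

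\begin{proof}
Put $b_i:=\min(a_i,1/2)$, $J:=\{i:a_i>1/2\}$ and $n:=k+j-1$. For $1\le l\le n$ let $\beta_l:=b_{\max(1,\,l-j+1)}$. On the event in question, Lemma \ref{period}(a) provides two families of integers.
\begin{itemize}
\item There are $1\le s_1<\dots<s_n$ such that the steps $t-s_l$ are random and $s_l\le\sigma(\beta_l)$. These come from the $n$ most recent random steps.
\item There are distinct $s_i'\ge0$, $i\in J$, such that $U_{t-s'_i}>a_i$ and $s_i'\le\sigma(1/2)$. These come from the arrival times of the $Y_i$.
\end{itemize}
We take a union bound over the values of these integers, of which there are at most $2L$. For fixed values, the conditions on the coins and arrivals have probability $\delta^n\prod_{i\in J}(1-a_i)$. Given these conditions, Lemma \ref{period}(b) applies to each of the inequalities involving $\sigma$. Using the best of these bounds, we see that all the inequalities hold with conditional probability at most
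\[
C\exp\Big(-\frac1{8L}\Big(\sum_{l=1}^n\beta_ls_l+\frac12\sum_{i\in J}s_i'\Big)\Big).
\]
Summing over the integers gives the bound
\[
C\prod_{l=1}^n\frac{\delta}{\beta_l}\prod_{i\in J}(1-a_i)
=C\Big(\frac{\delta}{b_1}\Big)^{j-1}\prod_{i=1}^k\frac{\delta}{b_i}\prod_{i\in J}(1-a_i).
\]
Finally, $(1-a_i)/b_i\le2/\od(a_i)$ for $i\in J$, while $1/b_i\le2/\od(a_i)$ for $i\notin J$, and $a_1/2\le b_1\le a_1$.
\end{proof}

The logarithms appear when we pass from joint tails to products.

\begin{lemma}\label{dyadic}
Let $Z_1\ge\dots\ge Z_r>0$ be random variables, where $r\le L$, and let $E$ be an event. Suppose that
\[
\Pv(E,\ Z_1>z_1,\dots,Z_k>z_k)\le \frac{K}{z_1\cdots z_k}
\]
whenever $1\le k\le r$ and $z_1\ge\dots\ge z_k\ge1$. Then for $\lambda\ge2$,
\[
\Pv(E,\ Z_1\cdots Z_r\ge\lambda)\le CK\lambda^{-1}\ln^{r-1}\lambda .
\]
\end{lemma}

\begin{proof}
Let $\ell_i:=\max(0,\lceil\log_2Z_i\rceil)$. If the product is at least $\lambda$, then $\sum_i\ell_i\ge\log_2\lambda$. Since $Z_i>2^{\ell_i-1}$ whenever $\ell_i\ge 1$, a given vector $(\ell_1,\dots,\ell_r)$ with sum $n\ge1$ occurs together with $E$ with probability at most $K2^{r-n}$. There are at most $(n+1)^{r-1}$ such vectors. Now sum over $n\ge\log_2\lambda$.
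\end{proof}

\begin{prop}\label{exit}
Uniformly in $t$,
\begin{align}
\Pv\big(\od(Y_1)\cdots\od(Y_m)\ge1\big)&\le C\delta^{L-1}\ln^{m-1}(1/\delta),\label{exit1}\\
\Pv\big(\Pi(X_t)>\theta\big)&\le C\kappa.\label{exit2}
\end{align}
\end{prop}

\begin{proof}
Up to a null set, the event in \eqref{exit1} is contained in $E:=\{Y_1>1/2\}$. Let $Z_i:=\od(Y_i)/(16\delta)$. Given $z_1\ge\dots\ge z_k\ge1$, define $a_i$ by $\od(a_i)=16\delta z_i$, so that $a_i\ge8\delta$, and then replace $a_1$ by $\max(a_1,1/2)$. Lemma \ref{tail} shows that the hypothesis of Lemma \ref{dyadic} holds with $r=m$ and $K=C\delta^{j-1}$. Taking $\lambda=(16\delta)^{-m}$ gives \eqref{exit1}, since $j-1+m=L-1$.

For \eqref{exit2} take $j=0$, so that $\Pi(X_t)=Y_2\cdots Y_L$. Lemma \ref{tail} with $a_1=a_2$ gives
\[
\Pv(Y_2>a_2,\dots,Y_k>a_k)\le C\prod_{i=2}^k\frac{\delta}{a_i}.
\]
Now apply Lemma \ref{dyadic} with $r=L-1$, $Z_i=Y_{i+1}/(8\delta)$, the sure event $E$, and $\lambda=\theta(8\delta)^{-(L-1)}$.
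\end{proof}

\section{Slowly mixing protocols}\label{seclow}

Both examples follow one rule on a set $A$ of lists and another rule outside $A$. Suppose that the chain which always uses the first rule, from some initial distribution, lies outside $A$ with probability at most $\beta$ at each time. Then with probability at least $1-(T+1)\beta$ it stays in $A$ up to time $T$. On this event it agrees, under the obvious coupling, with the chain of the example. Suppose that the same holds for the second rule and the complement of $A$, from another initial distribution. Comparing the two probabilities of $\{X_T\in A\}$ gives $d(T)\ge1-2(T+1)\beta$, and therefore
\begin{equation}\label{bottle}
\tm\ge\frac1{4\beta}-1.
\end{equation}

\subsection{The extremal protocol}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $A:=\{x:\od(x_1)\cdots\od(x_m)<1\}$. For the highest-first rule, \eqref{exit1} allows us to take $\beta=C\delta^{L-1}\ln^{m-1}(1/\delta)$. The reflection $a\mapsto1-a$ preserves the uniform distribution, inverts the odds, and turns highest-first into lowest-first. Hence the same $\beta$ works for the lowest-first rule started from $(1-\delta,\dots,1-\delta,U_0)$. Since $m-1=L-1-j$, the claim follows from \eqref{bottle}.
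\end{proof}

\subsection{A bursty and a Poisson-like phase}

\begin{proof}[Proof of Theorem \ref{burst}]
The protocol clearly has depth $0$, and $x_i\ge x_k$ implies $v_i(x)\ge v_k(x)$. Fix all coordinates except $x_i$, and let $Q$ be their product. Then $\Pi(x)$ is nondecreasing in $x_i$, and it equals $Q$ as soon as $x_i$ is a highest priority. If $Q\le\theta$, then $v_i$ is given by Barab\'asi's rule for every $x_i$. If $Q>\theta$, then $v_i=0$ while $\Pi(x)\le\theta$, and $v_i=1/L$ afterwards. In both cases $v_i$ is nondecreasing in $x_i$.

Let $A:=\{\Pi\le\theta\}$. Part (a) follows from \eqref{exit2}. Under purely random selection a list of independent uniform priorities keeps its distribution, so
\[
\Pv(X_t\in A)\le L\,\Pv(U_1\cdots U_{L-1}\le\theta)=L\theta\sum_{n=0}^{L-2}\frac{\ln^n(1/\theta)}{n!}\le C\kappa .
\]
This gives (b), and (c) follows from \eqref{bottle}.
\end{proof}

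\section{Upper bounds on the mixing time}\label{secup}

\subsection{Symmetric functions and monotone protocols}\label{secsym}
Consider a protocol of depth $j$, and let $P_1$ be the kernel of a priority step. We call a function or set on $(0,1)^L$ \emph{symmetric} if it is invariant under permutations of the first $m$ coordinates. Put
\[
d^*(t):=\sup\{P^tf(x)-P^tf(y):\ x,y\in(0,1)^L,\ f\text{ Borel and symmetric},\ 0\le f\le1\}.
\]

\begin{lemma}\label{sym}
The kernels $P$ and $P_1$ preserve symmetric functions, $d^*$ is submultiplicative, and
\[
d(t+u)\le d^*(t)+2L(1-\varepsilon)^u .
\]
\end{lemma}

\begin{proof}
Let $x$ and $x'$ differ by a permutation of their $m$ oldest tasks. By the definition of depth, we can run the two chains with the same arrivals so that they always execute the same task. The lists then differ only in the order of those of these $m$ tasks which are still present. This also works if all steps are priority steps. The first claim follows, and it implies the second.

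Each task leaves with probability at least $\varepsilon$ in each step. So $|P^uf(x)-P^uf(x')|\le L(1-\varepsilon)^u$ for every $0\le f\le1$. Thus $P^uf$ is uniformly within $L(1-\varepsilon)^u$ of its average over the permutations, which is symmetric. This proves the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mono}]
Here $m=L-1$, so symmetric functions depend only on the new priority and the multiset of old priorities. Take two lists with the same new priority whose multisets differ in one element. We may order them so that they differ only in one coordinate $k\le L-1$, with $x_k<x'_k$. Give them the same coins and arrivals.

In a random step, execute the same index in both lists. In a priority step we have $v_i(x')\le v_i(x)$ for all $i\ne k$. Hence we can couple the choices so that whenever $x'$ executes some $i\ne k$, so does $x$. If $x'$ executes $k$ and $x$ executes $i\ne k$, then the survivors differ only in that $x'$ keeps $x_i$ where $x$ keeps $x_k$. So the multisets never differ in more than one element. In each step they become equal with probability at least $\varepsilon$, because a random step may choose $k$, and then they can be kept equal.

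After one step with a common arrival, any two lists have the same new priority, and their old priorities are connected by $L-1$ single changes. Thus $d^*(u+1)\le L(1-\varepsilon)^u$, and Lemma \ref{sym} gives $d(2u+1)\le3L(1-\varepsilon)^u$. Take $u=\lceil\varepsilon^{-1}\ln(6L)\rceil$.
\end{proof}

\subsection{Renewals spread out in time}
It remains to prove Theorem \ref{main}(a). For $j=L-1$ it follows from \eqref{renewal}, so from now on $L\ge3$ and
\[
r:=m-1=L-1-j\ge1,\qquad H:=\lfloor1/\delta\rfloor,\qquad T:=3H.
\]
We still use $L-1$ steps of type $\Rold$, but we allow gaps between them. There are many more such sequences, but the protocol can use the gaps to choose which tasks to keep. We have to weigh these two effects against each other.

A \emph{pattern} is a set $\omega\subset\{1,\dots,T-1\}$ with $L-1$ elements. It \emph{occurs} if the steps in $\omega$ are $\Rold$ steps and all other steps among $0,\dots,T-1$ are priority steps. These events are disjoint and independent of the arrivals, and each has probability
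\begin{equation}\label{patprob}
\varepsilon^{L-1}p^{T-L+1}\ge c\,\delta^{L-1}.
\end{equation}
We write $\Pv_x^\omega$ for the law of the process started from $x$, given that $\omega$ occurs.

The next lemma limits what a protocol can achieve in the gaps. The reason is that an arriving task can be combined only with the few tasks which are on the list at that moment. For a vector $h=(h_1,\dots,h_r)$ of positive integers, write $\hh:=h_1\cdots h_r$.

\begin{lemma}\label{quant}
Let $\psi$ be a Borel function on $(0,1)^r$ with values in a compact subinterval of $(0,\infty)$. There are positive numbers $\psi[h]$ such that
\begin{equation}\label{qsum}
\sum_h\frac1{\hh^2\,\psi[h]}\le C\int_{(0,1)^r}\frac{dz}{\psi(z)},
\end{equation}
and which have the following property. Fix $x$, $\omega$, $h$, and sets $I_1,\dots,I_r$ of positive times with $|I_i|\le h_i$. With $\Pv_x^\omega$-probability at least $1/2$,
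\[
\psi(z_1,\dots,z_r)\ge\psi[h]
\]
holds whenever $z_1,\dots,z_r$ are the priorities, in order of arrival, of $r$ tasks which are on the list together at some time and of which the $i$-th arrived at a time in $I_i$.
\end{lemma}

\begin{proof}
Let $\eta:=2^{-L}$. For a function $g$ on $(0,1)^i$ and an integer $n\ge1$, define a function on $(0,1)^{i-1}$ by
\[
Q_ng(z):=\sup\big\{\lambda:\ \Leb\{u:g(z,u)<\lambda\}\le\eta/n\big\}.
\]
This is the nondecreasing rearrangement of $g(z,\cdot)$, evaluated at $\eta/n$. It is Borel in $z$, and
\begin{equation}\label{qdef}
\Leb\{u:g(z,u)<Q_ng(z)\}\le\eta/n .
\end{equation}
The rearrangement is at most $Q_ng(z)$ on the interval $(\eta/(n+1),\eta/n]$, whose length is at least $\eta/(2n^2)$. Hence
\begin{equation}\label{qone}
\sum_{n\ge1}\frac1{n^2\,Q_ng(z)}\le\frac2\eta\int_0^1\frac{du}{g(z,u)}.
\end{equation}
Put $\psi_r:=\psi$ and $\psi_{i-1}:=Q_{h_i}\psi_i$, and let $\psi[h]$ be the constant $\psi_0$. The function $\psi_i$ depends on $h$ only through $h_{i+1},\dots,h_r$. So we can apply \eqref{qone} to the sums over $h_1,h_2,\dots,h_r$ in this order, which gives \eqref{qsum} with $C=(2/\eta)^r$.

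Say that a \emph{failure} happens if
\[
\psi_i(z,U_u)<\psi_{i-1}(z)
\]
for some $i\le r$, some $u\in I_i$, and some subsequence $z$ of length $i-1$ of the old priorities of $X_u$. Since $U_u$ is independent of these old priorities, \eqref{qdef} bounds the probability of a failure by
\[
\sum_{i=1}^r h_i\binom{L-1}{i-1}\frac{\eta}{h_i}\le\frac12 .
\]
Let $z_1,\dots,z_r$ be as in the statement. When the $i$-th of these tasks arrived, the previous $i-1$ were old tasks of the list. If there is no failure, then $\psi_i(z_1,\dots,z_i)\ge\psi_{i-1}(z_1,\dots,z_{i-1})$ for every $i$, and so $\psi(z_1,\dots,z_r)\ge\psi_0$.
\end{proof}

\subsection{The logarithmic improvement}

\begin{prop}\label{overlap}
Every protocol of depth $j\le L-2$ satisfies
\[
d^*(T)\le1-cH\delta^{L-1}\ln^r(1/\delta).
\]
\end{prop}

\begin{proof}
Fix two lists $x,y$ and a symmetric function $0\le f\le1$. For $s\le T$ the set $A_s:=\{P_1^{T-s}f>1/2\}$ is symmetric by Lemma \ref{sym}. Put
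\begin{align*}
\Sigma_x&:=\sum_\omega\Pv_x^\omega\big(X_s\notin A_s\text{ for some }s\in(\max\omega,T]\big),\\
\Sigma_y&:=\sum_\omega\Pv_y^\omega\big(X_s\in A_s\text{ for some }s\in(\max\omega,T]\big).
\end{align*}
When $\omega$ occurs, all steps after $\max\omega$ and before $T$ are priority steps. The Markov property at the first such time $s$, together with \eqref{patprob}, gives
\[
1-P^Tf(x)+P^Tf(y)\ge c\,\delta^{L-1}(\Sigma_x+\Sigma_y).
\]
It is therefore enough to prove that
\begin{equation}\label{goal}
\Sigma_x+\Sigma_y\ge cH\ln^r(1/\delta).
\end{equation}
Below, $s$ ranges over the $H$ integers in $(2H,3H]$. For $z\in(0,1)^r$ let
\[
\varphi_s(z):=\Leb\{w\in(0,1)^{j+1}:(z,w)\notin A_s\},\qquad \Psi_s:=\varphi_s+1/H .
\]
Small values of $\varphi_s$ help the chain from $y$ to enter $A_s$, and large values help the chain from $x$ to leave it.

\medskip
\emph{Step 1: entering $A_s$ from $y$.} For $1\le n\le H$ consider the pattern
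\[
\omega=\{s-L+2-n\}\cup\{s-L+2,\dots,s-1\}.
\]
Since $L\ge3$, its largest element is $s-1$, so different pairs $(s,n)$ give different patterns. When it occurs,
\[
X_s=(V,U_{s-L+2},\dots,U_s),
\]
where $V$ is the priority of the youngest old task of $X_{s-L+2}$. In particular $V$ is independent of the other coordinates. The $L-1$ steps of type $\Rold$ leave no task which arrived before time $s-L+2-n$. Hence $V$ is one of the $n$ variables $U_{s-L+2-n},\dots,U_{s-L+1}$, and it has a density bounded by $n$.

As $A_s$ is symmetric, we may exchange coordinates $1$ and $m$. After the exchange the first $r$ coordinates are independent and uniform. They are independent of the last $j+1$, whose joint density is at most $n$. So $\Pv_y^\omega(X_s\in A_s)\ge\int(1-n\varphi_s(z))^+dz$, and
\begin{equation}\label{sy}
\Sigma_y\ge\sum_sB_s,\qquad\text{where }B_s:=\sum_{n=1}^H\int(1-n\varphi_s(z))^+\,dz .
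\end{equation}
For any $\varphi\ge0$, at least $\frac12\min(H,1/\varphi)-1$ integers $n\in[1,H]$ satisfy $n\varphi\le1/2$. Since $1/\Psi_s\le\min(H,1/\varphi_s)$, it follows that
\begin{equation}\label{recip}
\int\frac{dz}{\Psi_s(z)}\le2+4B_s .
\end{equation}

\medskip
\emph{Step 2: leaving $A_s$ from $x$.} Let $M:=\lfloor(H/2)^{1/L^2}\rfloor$, which exceeds $L$ for small $\delta$. Let $\mathcal H$ be the set of integer vectors $h$ with
\[
M^{r+1-i}<h_i\le M^{r+2-i},\qquad i=1,\dots,r.
\]
For $h\in\mathcal H$ we have $h_1>\dots>h_r>j$ and $\hh\le H/2$. Moreover,
\begin{equation}\label{harm}
\sum_{h\in\mathcal H}\frac1{\hh}\ge c\ln^r(1/\delta).
\end{equation}
Apply Lemma \ref{quant} to $\Psi_s$, and call the pair $(s,h)$ \emph{good} if $h\in\mathcal H$ and $\Psi_s[h]\ge1/\hh$. We claim that
\begin{equation}\label{sx}
\Sigma_x\ge\frac18\sum_sG_s,\qquad\text{where }G_s:=\sum_{h:\ (s,h)\text{ good}}\frac1{\hh}.
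\end{equation}

For a good pair consider the pattern
\[
\omega(s,h):=\{s-h_1,\dots,s-h_r\}\cup\{s-j,\dots,s-1\},
\]
where the second set is empty if $j=0$. When it occurs, $X_s=(Z,U_{s-j},\dots,U_s)$, where $Z$ consists of the priorities of the $r$ youngest old tasks of $X_{s-j}$. Let $\mathcal F$ be the $\sigma$-field generated by the arrivals and executions up to and including step $s-j-1$. Then $Z$ is $\mathcal F$-measurable and $U_{s-j},\dots,U_s$ are independent of $\mathcal F$. Thus
\begin{equation}\label{cond}
\Pv_x^{\omega(s,h)}(X_s\notin A_s\mid\mathcal F)=\varphi_s(Z).
\end{equation}
Among the steps $s-h_i,\dots,s-1$ there are $L-i$ of type $\Rold$. So at most $i-1$ of the $L-1$ old tasks of $X_{s-h_i}$ survive until time $s$, and the $i$-th task of $Z$ arrived at a time in $I_i:=\{s-h_i,\dots,s-1\}$. Lemma \ref{quant} and the inequality $1/H\le1/(2\hh)$ now give
\begin{equation}\label{half}
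\Pv_x^{\omega(s,h)}\Big(\varphi_s(Z)\ge\frac1{2\hh}\Big)\ge\frac12 .
\end{equation}

Different pairs may give the same pattern, so we argue one pattern at a time. Fix $\omega$, let $q$ be its term in $\Sigma_x$, and let $S$ be the sum of $1/\hh$ over the good pairs with $\omega(s,h)=\omega$. To prove \eqref{sx} we show that $q\ge S/8$.

If $j\ge1$, then $s=\max\omega+1$, so there is at most one such pair. In this case \eqref{cond} and \eqref{half} give $q\ge S/4$.

Let $j=0$. Given $\omega$, each pair is determined by $h_r=s-\max\omega\le M^2$. Since $r=L-1\ge2$, we also have $\hh\ge M^2$, and so $S\le1$. We may therefore assume $q<1/4$. For each of the pairs consider the event
\[
\Big\{\varphi_s(Z)\ge\frac1{2\hh}\Big\}\cap\{X_u\in A_u\text{ for all }u\in(\max\omega,s)\}.
\]
It belongs to $\mathcal F$, and by \eqref{half} it has probability at least $1/2-q\ge1/4$. By \eqref{cond}, with probability at least $1/(8\hh)$ the time $s$ is the first time $u>\max\omega$ with $X_u\notin A_u$. These events are disjoint for different $s$, so $q\ge S/8$. This proves \eqref{sx}.

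\medskip
\emph{Step 3: combining the two bounds.} If $h\in\mathcal H$ and $(s,h)$ is not good, then $1/\hh\le1/(\hh^2\Psi_s[h])$. By \eqref{harm}, \eqref{qsum} and \eqref{recip},
\[
c\ln^r(1/\delta)\le G_s+\sum_h\frac1{\hh^2\,\Psi_s[h]}\le G_s+C(1+B_s).
\]
As $r\ge1$ and $\delta$ is small, we get $G_s+B_s\ge c\ln^r(1/\delta)$ for every $s$. Summing over $s$ and using \eqref{sy} and \eqref{sx}, we obtain \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Proposition \ref{overlap} and submultiplicativity, $d^*(t)\le1/4$ for some
\[
t\le \frac{C}{\delta^{L-1}\ln^r(1/\delta)}+T .
\]
Lemma \ref{sym} with $u=\lceil\varepsilon^{-1}\ln(8L)\rceil$ gives $\tm\le t+u$. Both $T$ and $u$ are at most $C/\delta$, which is of smaller order than the first term because $L\ge3$.
\end{proof}

\section{Summary}

For fixed $L\ge3$ and $p\to1$, we found the exact order of the largest mixing time among protocols of each depth $j$. The renewal argument of \cite{KSV} gives the right order for protocols which know the full order of arrival. At depth $j$ it can be improved by a factor of order $\ln^{L-1-j}(1/(1-p))$ and by no more. For monotone protocols of depth $1$ the exponent $L-1$ drops to $1$. If $v_i$ is only required to be nondecreasing in $x_i$, then for $L\ge4$ a bursty and a Poisson-like phase can both last for $(1-p)^{-(L-1)/2}$ steps, up to logarithms.

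We have not tracked how the constants in Theorems \ref{main} and \ref{burst} depend on $L$. We do not know whether the exponent $(L-1)/2$ is the largest possible for protocols with the properties in Theorem \ref{burst}, nor whether Theorem \ref{mono} extends to monotone protocols of depth $2$ or more.

\begin{thebibliography}{9}

\bibitem{Ant} C.~Anteneodo, Exact results for the Barab\'asi queuing model, \emph{Phys. Rev. E} 80 (2009), 041131.

\bibitem{Bar} A.-L.~Barab\'asi, The origin of bursts and heavy tails in human dynamics, \emph{Nature} 435 (2005), 207--211.

\bibitem{BD} R.~Bubley and M.~Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, \emph{Proc. 38th IEEE Symposium on Foundations of Computer Science} (1997), 223--231.

\bibitem{GC} A.~Gabrielli and G.~Caldarelli, Invasion percolation and critical transient in the Barab\'asi model of human dynamics, \emph{Phys. Rev. Lett.} 98 (2007), 208701.

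\bibitem{GKW} M.~Grinfeld, P.~A.~Knight and A.~R.~Wade, Rank-driven Markov processes, \emph{J. Stat. Phys.} 146 (2012), 378--407.

\bibitem{KSV} J.~Komj\'athy, K.~Simon and L.~V\'ag\'o, A generalization of Barab\'asi priority model of human dynamics, arXiv:1210.6557 (2012).

\bibitem{Loy} R.~M.~Loynes, The stability of a queue with non-independent inter-arrival and service times, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 497--520.

\bibitem{Vaz} A.~V\'azquez, Exact results for the Barab\'asi model of human dynamics, \emph{Phys. Rev. Lett.} 95 (2005), 248701.

\bibitem{Vaz2} A.~V\'azquez, Absorbing phase transition in a queueing model of coupled adaptive agents, arXiv:2608.14398 (2026).

\end{thebibliography}

\end{document}
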